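# Lower Bounds for Entailment in STL$_\nu$ and Other Logics with an Analytic Soft Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differentiable logic STL$_\nu$ gives up associativity so that its conjunction can be both idempotent and shadow-lifting. We prove lower bounds for reasoning with such conjunctions. We consider *soft minima*: commutative, idempotent, scale-invariant, shadow-lifting operations that stay within a constant factor of the minimum and that, on arguments of equal sign, are strict means analytic on each side of the diagonal.

On positive truth values there is a dichotomy. Entailment between two conjunctions of variables is decidable in polynomial time if the soft minimum is a power mean. Otherwise it is hard for the universal theory of the reals, $\forall\mathbb R$, even when the two sides differ only in the order of their conjuncts. On signed truth values, with the dual disjunction added, entailment is $\forall\mathbb R$-hard for every soft minimum. Both hardness results apply to STL$_\nu$ for all $\nu>0$, and both are tight for a piecewise rational soft minimum. Finally, we construct invalid STL$_\nu$ sequents with negation, of size $O(n\log n)$, all of whose rational counterexamples have bit length non-elementary in $n$.

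## 1 Introduction

A differentiable logic translates a specification into a real-valued function that can guide the training of a neural network. Affeldt et al. [1] compare these logics by their algebraic, analytic and proof-theoretic properties. They treat Gödel, Łukasiewicz and product logic, and give new sound calculi for fragments of DL2 and STL$_\infty$. For STL$_\nu$, the logic of Varnai and Dimarogonas [13], they formalise shadow-lifting and the convergence of conjunction to $\min$ as $\nu\to\infty$. They leave its proof theory open, and expect that the failure of associativity will call for different methods.

Any complete treatment of STL$_\nu$ must handle sequents $\varphi\vdash\psi$ with one formula on each side. Such a sequent says that the value of $\varphi$ never exceeds that of $\psi$. A compiler needs the same judgement to know that rewriting a specification has not lowered its truth value.

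**Example 1.1.** The two sides of
$$(x\wedge y)\wedge(z\wedge w)\ \vdash\ (x\wedge z)\wedge(y\wedge w)$$
are perfect binary trees with the same leaves in a different order. We call a sequent of this kind a *reordering*. Every reordering is valid if conjunction is commutative and associative. Lemma 6.1 implies that this one fails in STL$_\nu$.

*How hard is it to recognise the valid sequents, and can a different conjunction make it easy?* We answer this for the class of soft minima (Definition 2.1). The class contains the conjunction of STL$_\nu$ and is modelled on the design requirements of [13], with an analyticity assumption. Our contributions are as follows.

1. On positive truth values, recognising valid reorderings is $\forall\mathbb R$-hard for every soft minimum except the power means. For power means, entailment between conjunctions is in P.
2. On signed truth values, entailment between $\{\wedge,\vee\}$-formulas is $\forall\mathbb R$-hard for every soft minimum. Unless $\mathrm{NP}=\exists\mathbb R$, no redesign of STL$_\nu$ within the class attains the coNP bound of the standard fuzzy logics.
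3. STL$_\nu$ has short invalid sequents whose counterexamples all contain two nonzero values with a ratio of tower size. This result needs no complexity assumption.

Sections 2 and 3 give definitions and background, and Sect. 4 states the results. Section 5 develops a generic reduction, which Sects. 6 and 7 instantiate. Section 8 constructs the sequents with large counterexamples. Related work is in Sect. 9 and open questions are in Sect. 10.

## 2 Preliminary introduction of soft minima

**Definition 2.1 (Soft minimum).** Let $D$ be $(0,\infty)$ or $\mathbb R$, and write $\mu=\min(a,b)$. An operation $\wedge:D^2\to D$ is a *soft minimum on $D$* if the following hold.

- **(S1)** It is commutative and idempotent, and $\lambda a\wedge\lambda b=\lambda(a\wedge b)$ for $\lambda>0$.
- **(S2)** If $\mu=0$, then $a\wedge b=0$. There is a constant $C\ge1$ such that $C^{-1}\le (a\wedge b)/\mu\le C$ whenever $\mu\neq0$.
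- **(S3)** If $a<b$ and $ab>0$, then $a<a\wedge b<b$.
- **(S4)** Its partial derivatives exist and are positive at $(a,a)$ for $a\ne0$ (*shadow-lifting*).
- **(S5)** For $o\in\{1,-1\}\cap D$, the function $h_o(t)=(o-t)\wedge(o+t)$ on $[0,1)$ extends to a real analytic function on an open interval containing $[0,1)$.

Conditions (S1) and (S4) are requirements of [13]. Condition (S2) is a quantitative form of their soundness, and (S3) is a strict form of their min/max boundedness for arguments of equal sign. Condition (S5) replaces their weak smoothness. It does not require analyticity across the diagonal.

Formulas are trees built from variables and $\wedge$. When $D=\mathbb R$ we also allow
$$\neg a=-a,\qquad a\vee b=\neg(\neg a\wedge\neg b).$$
A sequent $\varphi\vdash\psi$ is *valid on $D$* if $[\![\varphi]\!]\le[\![\psi]\!]$ for every valuation in $D$. A valuation that violates this inequality is a *counterexample*.

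**Example 2.1 (STL$_\nu$).** Consider operations that vanish when $\mu=0$ and otherwise have the form
$$a\wedge b=\mu+|\mu|\,f_\pm\!\left(\frac{|a-b|}{|\mu|}\right),\tag{1}$$
where $\pm$ is the sign of $\mu$. Suppose that both $f_\pm$ are analytic on $[0,\infty)$, with $f'_\pm(0)=\frac12$ and $0<f_\pm(s)<s$ for $s>0$. Suppose also that $f_+$ is bounded and $f_-\le\frac12$. Then (S1)–(S5) follow directly from (1).

The binary conjunction of STL$_\nu$ is the case
$$f_+(s)=\frac{s}{1+e^{\nu s}},\qquad f_-(s)=\frac{1-e^{-s}}{1+e^{\nu s}}.$$
It is therefore a soft minimum on $\mathbb R$ and on $(0,\infty)$, for every real $\nu>0$. We will not need its conjunctions of higher arity.

**Example 2.2 (Power means).** Let $P_r(a,b)=((a^r+b^r)/2)^{1/r}$ for $r\ne0$, and $P_0(a,b)=\sqrt{ab}$. The mean $P_r$ is a soft minimum on $(0,\infty)$ exactly when $r<0$. Power means are strictly increasing. The conjunction of STL$_\nu$ is not one of them, because $1\wedge b\to1$ as $b\to\infty$.

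We use the iterates
$$M_0(a,b)=a,\qquad M_{j+1}(a,b)=M_j(a,b)\wedge b.$$
A function is $C^{1,1}$ if it is differentiable with Lipschitz gradient.

**Lemma 2.1.** *Let $\wedge$ be a soft minimum on $D$ and let $o\in\{1,-1\}\cap D$.*

1. *We have $h_o'(0)=0$, and $\wedge$ is $C^{1,1}$ near $(o,o)$, where both partial derivatives are $\frac12$.*
2. *As $j\to\infty$, $M_j(a,o)\to o$ uniformly on compact subsets of $\{a:ao>0\}$.*

*Proof.* If $a$ and $b$ have the sign of $o$, then
$$a\wedge b=\frac{|a+b|}2\;h_o\!\left(\frac{|a-b|}{|a+b|}\right).\tag{2}$$
The one-sided partial derivatives at $(o,o)$ are $(1\pm h_o'(0))/2$, so (S4) gives $h_o'(0)=0$. Hence $t\mapsto h_o(|t|)$ is $C^{1,1}$ near $0$, which proves part 1.

By (S3), $M_j(a,o)$ moves monotonically towards $o$. By continuity its limit is a fixed point of $a\mapsto a\wedge o$, and so equals $o$. Dini's theorem makes the convergence uniform on compact sets. ∎

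## 3 Mathematical background on the theory of the reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the ordered field $\mathbb R$. The class $\forall\mathbb R$ consists of their complements. It is known that $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$; see [9]. All our reductions are many-one. We use one hardness result, on the realisability of simple order types.

**Theorem 3.1 (Mnëv [11], Shor [12]; see [9]).** *The following problem is $\exists\mathbb R$-complete. Given a sign $\chi_{abc}\in\{1,-1\}$ for each triple $1\le a<b<c\le n$, decide whether there are points $\mathbf p_1,\dots,\mathbf p_n\in\mathbb R^2$ such that*
$$\chi_{abc}\det(\mathbf p_b-\mathbf p_a,\ \mathbf p_c-\mathbf p_a)>0\quad\text{for all }a<b<c.\tag{3}$$

If such points exist, we call $\chi$ *realisable*. Below, $\|\cdot\|$ is the maximum norm, and $f\asymp g$ means that $f=O(g)$ and $g=O(f)$.

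## 4 Overview of the approach and main results

**Theorem 4.1 (Dichotomy for conjunctions).** *Fix a soft minimum on $(0,\infty)$. Consider validity on $(0,\infty)$ of sequents built from variables and $\wedge$.*

1. *If the soft minimum is a power mean, the problem is in P.*
2. *Otherwise the problem is $\forall\mathbb R$-hard, even for reorderings.*

**Theorem 4.2 (Hardness on signed values).** *For every soft minimum on $\mathbb R$, validity on $\mathbb R$ of sequents built from variables, $\wedge$ and $\vee$ is $\forall\mathbb R$-hard.*

The reductions depend on the operation only through finitely many integers. Neither the operation nor the parameter $\nu$ has to be computable.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$.

**Theorem 4.3 (Size of counterexamples).** *For every $\nu>0$ there is a constant $C_\nu$ with the following property. For all large $n$ there is a $\{\wedge,\vee,\neg\}$-sequent $\varphi\vdash\psi$ of size $O(n\log n)$, in variables $p,x_0,\dots,x_n$, that is invalid in STL$_\nu$ on $\mathbb R$ and whose counterexamples all satisfy*
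$$0<|x_n|\le\frac{C_\nu|p|}{\mathrm{tow}(n)},\qquad [\![\varphi]\!]-[\![\psi]\!]\le\frac{C_\nu|p|}{\mathrm{tow}(n)}.$$
*In particular, a counterexample written as fractions of binary integers has at least $\mathrm{tow}(n-1)-O(1)$ bits.*

| Conjunction | $\wedge$ on $(0,\infty)$ | $\wedge,\vee$ on $\mathbb R$ |
|---|---|---|
| $\min$ (STL$_\infty$) | in P | in coNP |
| Piecewise linear (Example 7.2) | in coNP | in coNP |
| $P_r$ with $r<0$ | in P | **$\forall\mathbb R$-hard** for every extension to a soft minimum |
| Piecewise rational (Example 7.1) | **$\forall\mathbb R$-complete** | **$\forall\mathbb R$-complete** |
| STL$_\nu$ with $0<\nu<\infty$ | **$\forall\mathbb R$-hard** | **$\forall\mathbb R$-hard** |

*Table 1. Complexity of entailment. Entries that rest on the new lower bounds are in bold.*

The main obstacle is that the language can only take means. It has no constants, subtraction or multiplication, and a sequent has no room for hypotheses.

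We therefore work near the diagonal, where conjunction is nearly an average. There we find two formulas whose difference behaves like $|a-b|^k$. This difference supplies approximate multiplication. It also acts as a penalty that folds many equations into one inequality. A final substitution sends every valuation into the region where these estimates hold.

## 5 A generic encoding of polynomial inequalities

In this section, numbers are displacements from a base truth value.

**Definition 5.1 (Comparator).** Let $k\ge2$ be an integer. A *comparator of order $k$* is a triple $(*,L,U)$ of binary operations on an interval $I=[-\delta_0,\delta_0]$, with $\delta_0>0$, such that:

- each operation is $C^{1,1}$ and takes a value between its arguments;
- $*$ is commutative;
- $U(a,b)-L(a,b)=|a-b|^k\kappa(a,b)$, where $\kappa$ is Lipschitz and $\kappa_0:=\kappa(0,0)>0$.

Both partial derivatives of $*$ at the origin are $\frac12$. After shrinking $I$, we assume that on $I^2$ they lie in $[\frac14,\frac34]$ and that $\kappa_0/2\le\kappa\le2\kappa_0$.

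A *plain term* is built from variables, $0$, $*$, $L$ and $U$. In this section $M_j$ is formed with $*$.

### 5.1 Merging many comparisons into one

**Lemma 5.1.** *Let $m$ be a power of two and $K\ge1$ an integer. There are plain terms $\varphi,\psi$ in variables $s_0,t_0,\dots,s_m,t_m$, and a number $K'$, such that the following hold on $I$, where $\Delta_i=|s_i-t_i|$.*

1. *If $\varphi>\psi$, then $\Delta_0>K\max_{i\ge1}\Delta_i$.*
2. *If $\Delta_0>K'\max_{i\ge1}\Delta_i$, then $\varphi>\psi$.*
3. *We have $\varphi-\psi\le\kappa_0\Delta_0^k$.*

*The terms depend only on $m,K,k$. For fixed $K$ and $k$ they have depth $O(\log m)$ and size $O(m\log m)$.*

*Proof.* Let $N$ be the least integer with $(4/3)^N\ge16m^2K^k$. Let $W(u_1,\dots,u_m)$ be the $*$-product along a perfect binary tree, and put
$$\Phi(u_0,\dots,u_m)=M_N\bigl(u_0,W(u_1,\dots,u_m)\bigr).$$
Writing $L_i=L(s_i,t_i)$ and $U_i=U(s_i,t_i)$, define
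$$\varphi=\Phi(U_0,L_1,\dots,L_m),\qquad\psi=\Phi(L_0,U_1,\dots,U_m).\tag{4}$$

Each partial derivative of $W$ lies in $[m^{-2},1]$. By induction on $N$, the partial derivative of $M_N$ in its first argument lies in $[4^{-N},(3/4)^N]$, and that in its second argument lies in $[\frac14,3]$. The mean value theorem on $I^{m+1}$ gives
$$\psi-\varphi=\sum_{i\ge1}a_i\Delta_i^k-a_0\Delta_0^k,$$
with coefficients that depend on the point and satisfy
$$\frac{\kappa_0}{8m^2}\le a_i\le6\kappa_0\quad(i\ge1),\qquad \frac{\kappa_0}{2\cdot4^N}\le a_0\le\frac{\kappa_0}{8m^2K^k}.$$
All three claims follow, with $K'=(12m\,4^N)^{1/k}$. ∎

### 5.2 Approximate arithmetic

For $a,b$ near $0$, let $a\boxminus b$ be the unique $z\in I$ such that
$$z*b=a*0.$$
The implicit function theorem shows that $\boxminus$ is defined and $C^{1,1}$ near the origin, with partial derivatives $1$ and $-1$ at the origin. Moreover $a\boxminus0=a$ and $a\boxminus a=0$. Integrating in the first argument from $b$ to $a$ gives
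$$a\boxminus b=(a-b)\rho(a,b),\qquad\rho\text{ Lipschitz},\quad\rho(0,0)=1.\tag{5}$$
Put $a\boxplus b=a\boxminus(0\boxminus b)$. The operations $\boxplus$ and $\boxminus$ agree with $+$ and $-$ up to $O(a^2+b^2)$.

An *extended term* is a term that may also use $\boxminus$. It defines a function near the origin. By (5), the extended term $Q(v)=U(v,0)\boxminus L(v,0)$ satisfies
$$Q(v)=|v|^k\omega(v),\qquad\omega\text{ Lipschitz},\quad\omega(0)=\kappa_0.\tag{6}$$

**Lemma 5.2.** *For every homogeneous integer polynomial $F$ of degree $k$ there is an extended term $T_F$ such that*
$$T_F(\xi)=k!\,\kappa_0F(\xi)+O(\|\xi\|^{k+1})$$
*for small $\xi$ with nonnegative coordinates.*

*Proof.* Apply the polarisation identity
$$k!\,u_1\cdots u_k=\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\Bigl(\sum_{i\in S}u_i\Bigr)^k$$
to each monomial. This writes $k!F$ as a signed sum of powers $\ell^k$, where each $\ell$ is a sum of variables, possibly with repetitions.

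Let $\tilde\ell$ be the corresponding $\boxplus$-sum, so that $\tilde\ell=\ell+O(\|\xi\|^2)$. Since $\ell\ge0$, equation (6) gives $Q(\tilde\ell)=\kappa_0\ell^k+O(\|\xi\|^{k+1})$. Combining these terms with $\boxplus$ and $\boxminus$ adds an error of $O(\|\xi\|^{2k})$. ∎

We also need a term that dominates the error in Lemma 5.2 but is negligible compared with $\|\xi\|^k$.

**Lemma 5.3.** *The extended term $E(v)=Q(v)\boxminus Q\bigl(v\boxminus Q(Q(v))\bigr)$ satisfies*
$$|E(v)|\asymp Q(v)^{k+1-1/k}\quad\text{near }0.$$

*Proof.* Put $y=Q(Q(v))\asymp|v|^{k^2}$ and $v'=v\boxminus y$. Since $v\boxminus0=v$, we have $|v-v'|\asymp y=o(|v|)$. Write
$$Q(v)-Q(v')=(|v|^k-|v'|^k)\,\omega(v)+|v'|^k\bigl(\omega(v)-\omega(v')\bigr).$$
The first summand has absolute value $\asymp|v|^{k-1}y$, and the second is $O(|v|^ky)$. By (5), $|E(v)|\asymp|v|^{k^2+k-1}$. Now apply (6). ∎

The operation $\boxminus$ is not in the language, so we remove it with auxiliary variables.

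**Lemma 5.4.** *For every extended term $T(v)$ there are a plain term $\widehat T(v,z)$ and finitely many pairs of plain terms, called constraints, with the following properties. Let $R(v,z)$ be the largest absolute difference within a constraint, or $0$ if there are none.*

1. *Near the origin, $|\widehat T(v,z)-T(v)|=O(R(v,z))$.*
2. *For small $v$ there is $z(v)$ with $R(v,z(v))=0$, and $z(v)\to0$ as $v\to0$.*

*Proof.* Work from the leaves upwards. Replace each occurrence of $a\boxminus b$ by a new variable $z$, and add the constraint $(z*\widehat b,\ \widehat a*0)$. Giving each new variable the value of the subterm it replaces proves part 2.

The partial derivatives of $*$ are at least $\frac14$, so
$$|z-(\widehat a\boxminus\widehat b)|\le4\,|z*\widehat b-\widehat a*0|\le4R.$$
All four operations are Lipschitz near the origin. Part 1 follows by induction on $T$. ∎

### 5.3 The reduction

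**Theorem 5.1.** *Fix finitely many comparators of the same order $k$. There are $\delta>0$ and a polynomial-time algorithm that maps an instance $\chi$ on $n$ points to plain terms $\varphi,\psi$ of the form (4) and of depth $O(\log n)$. In each of the comparators:*

1. *if $\chi$ is not realisable, then $\varphi\le\psi$ whenever all variables lie in $[-\delta,\delta]$;*
2. *if $\chi$ is realisable, then $\varphi>\psi$ at points arbitrarily close to the origin.*

*Proof.* Let $q_1,\dots,q_r$ be the quadratic forms on the left of (3). Let $\xi$ list the coordinates of the points together with new variables $\eta,\zeta_0,\dots,\zeta_r$. Define
$$F_0=\zeta_0^k,\qquad F_j=\eta^{k-2}q_j-\zeta_0^k-\zeta_j^k\quad(1\le j\le r).$$

Take a variable $v_i$ for each coordinate $\xi_i$. Let $T_j$ be $T_{F_j}$ with $Q(v_i)$ substituted for $\xi_i$, and let $E_i=E(v_i)$. For small $v$ the numbers $\xi_i=Q(v_i)$ are nonnegative. Lemmas 5.2 and 5.3 give
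$$T_j=k!\,\kappa_0F_j(\xi)+O(\|\xi\|^{k+1}),\qquad\max_i|E_i|\asymp\|\xi\|^{k+1-1/k}.\tag{7}$$

Apply Lemma 5.4 to each $T_j$ and $E_i$, with separate auxiliary variables. Up to renaming of variables only four terms occur: $T_0$, one term $T_j$ for each sign, and $E$. Hence the constants in (7) and in Lemma 5.4, and the radius $\delta$ on which these estimates hold, can be chosen independently of $\chi$ and $n$.

Let $(s_0,t_0)=(\widehat T_0,0)$. The remaining pairs $(s_i,t_i)$ are:

- the pairs $(\widehat T_j,0)$ for $j\ge1$;
- the pairs $(\widehat E_i,0)$;
- all constraints, including those of $T_0$;
- copies of $(0,0)$, to bring their number up to the next power of two.

Substitute these pairs into the terms of Lemma 5.1, with $K$ as chosen below. There are $O(n^3)$ pairs of bounded size, which gives the bounds on time and depth.

**Unrealisable case.** For every $\xi\ge0$, some $q_j$ is nonpositive, and then $|F_j(\xi)|\ge F_0(\xi)$. By (7),
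$$|T_0|\le\max_{j\ge1}|T_j|+O\bigl(\max_i|E_i|\bigr).$$
Lemma 5.4(1) turns this into $\Delta_0\le K\max_{i\ge1}\Delta_i$ whenever all variables lie in $[-\delta,\delta]$. Here $K$ is an integer independent of the instance, and we take it large enough for all the given comparators. With this $K$, Lemma 5.1(1) gives $\varphi\le\psi$.

**Realisable case.** Translate a realisation into the positive quadrant. Put $\eta=1$, $\zeta_0^k=\min_jq_j$ and $\zeta_j^k=q_j-\zeta_0^k$. This gives $\xi^*\ge0$ with $F_0(\xi^*)>0$ and $F_j(\xi^*)=0$ for all $j\ge1$.

For small $\lambda>0$, the intermediate value theorem gives $v_i$ with $Q(v_i)=\lambda\xi^*_i$ and $v_i\to0$ as $\lambda\to0$. Choose the auxiliary variables by Lemma 5.4(2). By (7),
$$\Delta_0\asymp\lambda^k,\qquad\max_{i\ge1}\Delta_i=O(\lambda^{k+1-1/k})=o(\lambda^k).$$
Lemma 5.1(2) gives $\varphi>\psi$ for all small $\lambda$. ∎

## 6 Conjunctions on positive truth values

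### 6.1 A comparator from conjunction alone

Consider the two formulas
$$w(a,b)=a\wedge b,\qquad B(a,b)=\bigl(a\wedge w(a,b)\bigr)\wedge\bigl(w(a,b)\wedge b\bigr).$$
The identity $B=w$ is Aumann's *balancing property*. He showed that it characterises the quasi-arithmetic means among analytic means [2]; see also [8]. We need a version that assumes only one-sided analyticity and gives the order of the defect.

**Lemma 6.1.** *Let $\wedge$ be a soft minimum on $(0,\infty)$ that is not a power mean. After translating $1$ to $0$, either $(\wedge,w,B)$ or $(\wedge,B,w)$ is a comparator.*

*Proof.* By Lemma 2.1 and (S3), the operations are $C^{1,1}$ near $(1,1)$ and lie between their arguments. Let $g(t)$ be the value of $B-w$ at $(a,b)=(1-t,1+t)$, for $t\ge0$. Since
$$a\le a\wedge w\le w\le w\wedge b\le b,$$
every conjunction involved has its arguments in a fixed order. By (2) and (S5), $g$ extends analytically to a neighbourhood of $0$.

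We have $P_r(1-t,1+t)=1+(r-1)t^2/2+O(t^4)$. Choose $r=1+h_1''(0)$. Since $\wedge\ne P_r$, analyticity gives $k\ge3$ and $\beta\neq0$ with
$$h_1(t)-P_r(1-t,1+t)=\beta t^k+O(t^{k+1}).$$
For $x,y\in[1-t,1+t]$, scale invariance then gives
$$x\wedge y=P_r(x,y)+\beta\left|\frac{x-y}2\right|^k+O(t^{k+1}).$$
On this square the partial derivatives of $P_r$ are $\frac12+O(t)$.

The half-difference of the arguments is $t$ in $a\wedge b$, and is $t/2+O(t^2)$ in the other three conjunctions. Compare each subformula with its value when $\wedge$ is read as $P_r$. Up to $O(t^{k+1})$, the excess is:

- $\beta t^k$ for $w$;
- $(\frac12+2^{-k})\beta t^k$ for each of $a\wedge w$ and $w\wedge b$;
- $(\frac12+2^{1-k})\beta t^k$ for $B$.

The mean $P_r$ satisfies $B=w$. Therefore
$$g(t)=\left(2^{1-k}-\tfrac12\right)\beta t^k+O(t^{k+1}),$$
and the leading coefficient is nonzero because $k\ge3$.

Write $g(t)=t^kg_1(t)$, with $g_1$ analytic and $g_1(0)\ne0$. Symmetry and scale invariance give
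$$B-w=|a-b|^k\cdot\frac{|a+b|^{1-k}}2\;g_1\!\left(\frac{|a-b|}{|a+b|}\right).\tag{8}$$
The factor after $|a-b|^k$ is Lipschitz and nonzero near $(1,1)$. Its sign determines which of $B$ and $w$ is $U$. ∎

### 6.2 Confining all valuations

**Lemma 6.2.** *Fix a soft minimum on $(0,\infty)$ and $\delta>0$. For $n+1=2^l$, one can construct in polynomial time $\wedge$-formulas $\sigma_0,\dots,\sigma_n$ in $x_0,\dots,x_n$, of depth $O(l)$, such that:*

1. *$|\sigma_i/\sigma_0-1|\le\delta$ under every positive valuation;*
2. *the image of $(\sigma_0,\dots,\sigma_n)$ contains a neighbourhood of $(1,\dots,1)$.*

*Proof.* Choose $\varepsilon\in(0,\frac12)$ with $(1+\varepsilon)/(1-\varepsilon)\le1+\delta$. If $a\ge1/(2C)$, then $a\wedge1\in[1/(2C),C]$. Lemma 2.1(2) therefore gives $j\ge1$ such that
$$|M_j(a,1)-1|\le\varepsilon\quad\text{for all }a\ge1/(2C).\tag{9}$$

Place the variables at the leaves of a perfect binary tree. Let $w_{i,t}$ be the conjunction along the subtree of height $t$ that contains $x_i$. Define
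$$y_{i,0}=x_i,\qquad y_{i,t}=M_j(y_{i,t-1},w_{i,t}),\qquad\sigma_i=y_{i,l}.$$
These formulas have depth $O(l)$.

We claim that $|y_{i,t}/w_{i,t}-1|\le\varepsilon$. This is clear for $t=0$. If it holds for $t-1$, then (S2) gives
$$w_{i,t}\le Cw_{i,t-1}\le2Cy_{i,t-1}.$$
Scale invariance and (9) then give the claim for $t$. Since $w_{i,l}$ does not depend on $i$, part 1 follows.

Let $J_t$ be the Jacobian of $(y_{i,t})_i$ at $(1,\dots,1)$. Let $\Pi_t$ be the orthogonal projection that averages coordinates within each subtree of height $t$. Then
$$J_0=\mathrm{Id},\qquad J_t=2^{-j}J_{t-1}+(1-2^{-j})\Pi_t.$$
So $J_l$ is positive definite, and the inverse function theorem gives part 2. ∎

### 6.3 Proof of Theorem 4.1

The *weight* of a variable in a $\wedge$-formula is the sum of $2^{-\text{depth}}$ over its occurrences. The weights add up to $1$.

**Power means.** If $\wedge=P_r$, then $r<0$ and $[\![\varphi]\!]^r$ is the weighted sum of the $x_i^r$. One such sum dominates another on all positive vectors only if it does so coefficientwise. Both sets of weights add up to $1$, so a sequent is valid exactly when its two sides have the same weights. This can be checked in polynomial time.

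**Other soft minima.** Apply Theorem 5.1 to the comparator of Lemma 6.1. Rename all variables of the resulting terms as $v_1,\dots,v_n$, adding unused ones so that $n+1$ is a power of two. Take the formulas $\sigma_i$ of Lemma 6.2.

For a plain term $T$, let $T^\circ$ be the formula obtained by replacing $0$ with $\sigma_0$, each $v_i$ with $\sigma_i$, and $*,L,U$ with their defining formulas. By scale invariance,
$$[\![T^\circ]\!]=\sigma_0\bigl(1+T(v)\bigr),\qquad\text{where }v_i=\sigma_i/\sigma_0-1.$$
These vectors $v$ always lie in $[-\delta,\delta]^n$, and they cover a neighbourhood of $0$. Hence $\varphi^\circ\vdash\psi^\circ$ is valid exactly when $\chi$ is not realisable. Both formulas have logarithmic depth, and so polynomial size.

**Reorderings.** Both $w$ and $B$ give weight $\frac12$ to each argument. By (4), $\varphi^\circ$ and $\psi^\circ$ differ only by exchanges of these two operations, so they have the same weights.

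Repeatedly replace leaves $x$ by $x\wedge x$ until both formulas are perfect trees whose depth is the larger of the two original depths. This preserves values and weights, and the size remains polynomial. Each variable now occurs equally often on both sides, so the sequent is a reordering. ∎

## 7 Conjunction and disjunction on signed truth values

On signed values there is no exceptional case, because (S2) forces conjunction and disjunction to differ.

### 7.1 Proof of Theorem 4.2

**Lemma 7.1.** *Let $\wedge$ be a soft minimum on $\mathbb R$. One of the triples $(\wedge,\wedge,\vee)$ and $(\wedge,\vee,\wedge)$ is a comparator after translating $o$ to $0$, for both $o=1$ and $o=-1$, and with the same order.*

*Proof.* Regularity follows from Lemma 2.1, and betweenness from (S3) and duality. For both values of $o$,
$$\bigl((o-t)\vee(o+t)\bigr)-\bigl((o-t)\wedge(o+t)\bigr)=g(t):=-h_{-1}(t)-h_1(t).$$
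The function $g$ is analytic on $[0,1)$, and $g(0)=g'(0)=0$. By (S2),
$$g(t)\ge(1+t)/C-C(1-t),$$
which is positive near $t=1$. Thus $g(t)=t^kg_1(t)$ for some $k\ge2$, with $g_1(0)\ne0$. Near both base points, $(a\vee b)-(a\wedge b)$ equals the right side of (8). ∎

Apply Theorem 5.1 to these two comparators. Take a new variable $p$, and put
$$\sigma_0=p,\qquad\sigma_i=M_j\bigl((x_i\vee p)\wedge p,\ p\bigr),$$
with $j$ as chosen below. Form $\varphi^\circ\vdash\psi^\circ$ as in Sect. 6.3.

If $p=0$, then (S2) makes every $\sigma_i$ zero, so both sides vanish. Otherwise scale the valuation so that $p=o\in\{1,-1\}$.

By (S2), $x\vee1\ge1/C$ and $x\vee(-1)\ge-C$ for all real $x$. Another application of (S2) gives
$$C^{-2}\le\frac{(x\vee o)\wedge o}{o}\le C^2.$$
By Lemma 2.1(2), we can fix $j$ so that $|\sigma_i-o|\le\delta$ for all $x_i$ and both values of $o$. The derivative of $\sigma_i$ at $x_i=o$ is $2^{-j-2}$, so the range of $\sigma_i$ contains a neighbourhood of $o$.

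For every plain term $T$ we have $[\![T^\circ]\!]=o+T(v)$, where $v_i=\sigma_i-o$ and $T$ is evaluated in the comparator at $o$. Hence $\varphi^\circ\vdash\psi^\circ$ is valid exactly when $\chi$ is not realisable. ∎

### 7.2 Tightness

**Example 7.1 (The bounds are attained).** Take $f_\pm(s)=s/(2(1+s)^2)$ in (1). This is a soft minimum. It is not a power mean, because $1\wedge b\to1$ as $b\to\infty$. Its graph is semialgebraic over $\mathbb Q$, so introducing a variable for each subformula puts validity in $\forall\mathbb R$. The problems of Theorems 4.1 and 4.2 are therefore $\forall\mathbb R$-complete for this operation.

**Example 7.2 (Analyticity cannot simply be omitted).** Let
$$a\wedge b=\mu+\tfrac12\min\bigl(|a-b|,|\mu|\bigr).$$
This operation satisfies (S1)–(S4) and is not a power mean. It is piecewise linear. To certify invalidity, guess a linear piece for each subformula and solve the resulting linear system. Validity is thus in coNP, and neither theorem holds without (S5) unless $\mathrm{NP}=\exists\mathbb R$.

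### 7.3 A proof-theoretic consequence

Gödel, Łukasiewicz and product logic have calculi with invertible rules that yield coNP decision procedures [5]. One failed branch of proof search certifies that a sequent is underivable.

**Corollary 7.1.** *Fix a soft minimum on $\mathbb R$. Unless $\mathrm{NP}=\exists\mathbb R$, no sound and complete calculus for its $\{\wedge,\vee\}$-sequents has polynomial-size certificates of underivability that can be checked in polynomial time.*

*Proof.* Such certificates would put invalidity in NP. By Theorem 4.2, invalidity is $\exists\mathbb R$-hard. ∎

## 8 Example: sequents with only very large counterexamples

In STL$_\infty$, every invalid $\{\wedge,\vee,\neg\}$-sequent has a counterexample with values in $\{-1,0,1\}$. To see this, take any counterexample and put $\tau=\max(|[\![\varphi]\!]|,|[\![\psi]\!]|)$. Replace each value $x$ by its sign if $|x|\ge\tau$, and by $0$ otherwise. This map commutes with the connectives and preserves the violation. We now show how different the situation is at every finite $\nu$.

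*Proof of Theorem 4.3.* Use the comparator of Lemma 7.1 at $o=1$, with interval $I$. All constants in this proof depend only on $\nu$.

**Small nonnegative values.** The formula $A(x)=x\vee\neg x$ has value $c|x|$, where $c=1-f_-(2)\in(0,1)$. We use $A(p)$ as the base truth value. If $p=0$, both sides of the sequent constructed below vanish. Otherwise we scale the valuation so that $A(p)=1$, and we write $1$ for this formula.

For a constant $j$ chosen later, let
$$z_i=A^j\bigl(A(x_i)\wedge1\bigr)=c^j\bigl(|x_i/p|\wedge1\bigr),\qquad0\le i\le n.$$
The range of $z_i$ contains $[0,c^j]$ and is contained in $[0,Cc^j]$. Moreover, $z_i=0$ exactly when $x_i=0$, and
$$z_i\ge c^j\min(|x_i/p|,1).\tag{10}$$

**A polynomial and an exponentially small function.** For $z<1$ we have $z\vee1=1-f_-(1-z)\in(\frac12,1)$. By Lemma 2.1(2), we can fix $l$ so that
$$H(z):=M_l(z\vee1,1)-1\in I\quad\text{for all }z<1.$$
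The map $z\mapsto z\vee1$ is analytic and nonconstant on $(-\infty,1)$. The map $u\mapsto u\wedge1$ is an analytic, nonconstant self-map of $(0,1)$. Hence $H$ is analytic and nonconstant near $0$, and
$$H(z)=H(0)+az^d+O(z^{d+1})\quad\text{for some }a\ne0,\ d\ge1.$$

Define
$$\alpha(z)=H(z)-H(cz),\qquad\beta(z)=H(z\wedge1)-H(z).$$
Both vanish at $0$. For $0<z<1$,
$$0<(z\wedge1)-z=\frac{1-z}{1+e^{\nu(1-z)/z}}\le e^{\nu}e^{-\nu/z}.$$
For small $z>0$, both $\alpha(z)$ and $\beta(z)$ therefore have the sign of $a$, with $|\alpha(z)|\asymp z^d$ and $|\beta(z)|=O(e^{-\nu/z})$.

Put $\gamma=\nu/(2d)$. For small $z,z'>0$, the inequality $|\alpha(z')|\le6|\beta(z)|$ forces $z'=O(e^{-2\gamma/z})$. So there is $z_*\in(0,\min(\gamma,1))$ such that the statement about signs holds on $(0,z_*]$ and, for all $z,z'$ in this interval,
$$0<6|\beta(z)|\le|\alpha(z)|,\tag{11}$$
$$|\alpha(z')|\le6|\beta(z)|\ \Longrightarrow\ \gamma/z'\ge2^{\gamma/z}.\tag{12}$$
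Choose $j$ with $Cc^j\le z_*$.

**The sequent.** Apply Lemma 5.1 with $K=8$ to the pairs
$$(s_0,t_0)=\bigl(H(z_n),\,H(cz_n)\bigr),$$
$$(s_i,t_i)=\bigl(H(z_i)*H(z_{i-1}),\ H(cz_i)*H(z_{i-1}\wedge1)\bigr)\qquad(1\le i\le n),$$
padded with copies of $(0,0)$. Since $cz_i=A(z_i)$, each entry is the displacement from $1$ of a formula of bounded size. We obtain a sequent $\varphi\vdash\psi$ of size $O(n\log n)$.

We have $s_0-t_0=\alpha(z_n)$. For $1\le i\le n$, the mean value theorem gives
$$s_i-t_i=\lambda_i\alpha(z_i)-\lambda_i'\beta(z_{i-1}),\qquad\lambda_i,\lambda'_i\in[\tfrac14,\tfrac34].\tag{13}$$

**It is invalid.** Set $z_0=c^j$, and suppose that $z_{i-1}>0$ has been chosen. By (11) and (13), $s_i-t_i$ has the sign of $-a$ at $z_i=0$ and the sign of $a$ at $z_i=z_{i-1}$. It therefore vanishes for some $z_i\in(0,z_{i-1})$.

These choices give $\Delta_i=0$ for all $i\ge1$, while $\Delta_0>0$. By Lemma 5.1(2), they yield a counterexample.

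**Every counterexample is large.** In any counterexample, Lemma 5.1(1) and (13) give $\alpha(z_n)\ne0$ and
$$|\alpha(z_i)|\le3|\beta(z_{i-1})|+\tfrac12|\alpha(z_n)|\qquad(1\le i\le n).$$
If $|\alpha(z_i)|\ge|\alpha(z_n)|$, then this inequality forces $z_{i-1}>0$, and together with (11) it gives
$$|\alpha(z_i)|\le6|\beta(z_{i-1})|\le|\alpha(z_{i-1})|.$$
By downward induction from $i=n$, these inequalities hold for all $i$, and all $z_i$ are positive.

Since $\gamma/z_0\ge1$, repeated use of (12) gives $\gamma/z_n\ge\mathrm{tow}(n)$. For large $n$, (10) then yields
$$0<|x_n/p|\le\gamma c^{-j}/\mathrm{tow}(n).$$
By Lemma 5.1(3), the violation is at most $\kappa_0|\alpha(z_n)|^k=O(1/\mathrm{tow}(n))$. Undoing the scaling multiplies it by $c|p|$.

Finally, suppose that $p$ and $x_n$ are fractions. The product of the numerator of $p$ and the denominator of $x_n$ is at least $|p/x_n|$ in absolute value. This gives the bound on the number of bits. ∎

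## 9 Related work

The conjunction of STL$_\nu$ and its design requirements are due to Varnai and Dimarogonas [13]. They also observed that idempotence and shadow-lifting exclude associativity. Affeldt et al. [1] placed the logic alongside the fuzzy logics and raised the question of its proof theory. Neither paper gives complexity bounds for entailment in STL$_\nu$, and we know of no earlier ones. Tautologies of Gödel, Łukasiewicz and product logic are coNP-complete [6].

Capucci et al. [4] resolve the same conflict by giving up idempotence, and obtain quantitative calculi with cut elimination. Their additive conjunction is the harmonic $p$-sum. Multiplying it by $2^{1/p}$ gives $P_{-p}$, so the tractable cases of Theorem 4.1 are exactly the idempotent normalisations of their connective.

The closest technical predecessor is the work of Miltzow and Schmiermann [10]. They prove $\exists\mathbb R$-hardness for systems with exact addition, unary constraints and a well-behaved curved equality. We borrow the idea of shrinking an instance until a Taylor expansion simulates multiplication. Our instances consist of one inequality with no addition or constants, which is why we need Lemmas 5.1, 5.3 and 6.2. Naming subterms by new variables and forcing small values through a chain of constraints are standard devices in this area [9]. Lemma 5.1 is a form of the penalty method, and the formula $B$ is Aumann's [2].

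Real arithmetic also arises in neighbouring problems. Bacci et al. [3] reduce questions about a quantitative logic with explicit addition and multiplication to the existential theory of the reals. Isac et al. [7] relate the verification of networks with smooth activations to the real exponential field. Both settings provide arithmetic directly in the language.

## 10 Conclusions and future work

Although STL$_\nu$ converges to STL$_\infty$, the two behave very differently as objects of reasoning. At every finite $\nu>0$, comparing two orderings of a conjunction on positive values is $\forall\mathbb R$-hard. On signed values with negation, a rational counterexample can need non-elementary length. Choosing another soft minimum removes the hardness on positive values only for power means, and never removes it for $\{\wedge,\vee\}$ on signed values.

**Future work.** We have no matching upper bound for STL$_\nu$ itself. For rational $\nu$, validity is expressible in the universal theory of the real exponential field, but we do not know whether it lies in $\forall\mathbb R$. Theorem 4.3 bounds explicit counterexamples and gives no running-time bound for symbolic methods. Our results also leave open the complexity of conjunction alone on signed values, and whether (S5) can be weakened to the $C^1$ smoothness required in [13].
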